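# Thinking is not Enough (for Sharp Size Generalisation)

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed temperature, `softmax` attention disperses as its input grows. Two remedies are in common use: lowering the attention temperature with the context length, and letting the model generate a chain of thought. We determine exactly when they suffice, separately or together, to find a maximum. Suppose that the global attention coefficients in layer $l$ of an $L$-layer causal Transformer are $O(t^{-a_l})$ at position $t$, and that tokens are sampled at a positive temperature. If $a_1\cdots a_L>1/2$, then changing one token of a long prompt has a vanishing effect on the law of the *entire infinite continuation*, so no amount of thinking finds the maximum. If $a_1\cdots a_L\le 1/2$, then one fixed Transformer with these exponents finds it at all large sizes. In that case we also determine the exact exponent of the number of tokens required.

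## 1. Motivation

An attention head selects among $t$ items by passing their logits through

$$
\mathtt{softmax}_\theta(\mathbf e)_j=\frac{\exp(e_j/\theta)}{\sum_{i\le t}\exp(e_i/\theta)}.
$$

Veličković et al. (2025, Theorem 2.2) proved that this selection cannot stay sharp. Over a finite vocabulary and at a fixed temperature $\theta$, every coefficient of every global head is $O(1/t)$. They deduced that a single head in finite precision eventually fails to compute `max`, and sketched an extension to deep models (Corollary B.1 and Remark B.2).

That theorem concerns one forward pass at one temperature. A deployed model may sharpen its heads as the context grows. It may also reread the prompt once for every token it generates, so that many faint observations could add up to a confident answer. We ask how much dispersion such a model can survive.

**Key Theoretical Result.** Suppose the coefficients in layer $l$ decay like $t^{-a_l}$. The setting of Veličković et al. is $a_1=\dots=a_L=1$. Theorem 2.3 shows that `max` can be solved by some Transformer with these exponents **if and only if**

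$$
a_1a_2\cdots a_L\le \tfrac12 .
$$

When this holds, the optimal exponent of the number of generated tokens, in terms of the prompt length, is

$$
2\min\{a_m:\ a_m a_{m+1}\cdots a_L\le \tfrac12\}.
$$

The impossibility results allow any depth, residual connections, rotary encodings, sliding-window heads, and any rule for reading an answer from the generated text. They assume neither rounding nor a prediction margin. We do require the feedforward maps to be locally Lipschitz, where Veličković et al. require only continuity. Remark C.2 shows that continuity alone would make our conclusion false.

**Background.** For one forward pass, Hahn (2020) showed that a single token has influence $O(1/n)$ in an unmasked Transformer. Barbero et al. (2024) exhibited representational collapse under causal masking. Pasten et al. (2025) proved a general causal result: prompts with the same last token and small relative Hamming distance have close next-token distributions. Chowdhury (2026) describes the influence of early tokens under uniform attention by iterated Cesàro means. We use that mechanism in Appendix B.

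Scaling logits by $\log t$ was proposed by Chiang and Cholak (2022) and developed by Nakanishi (2025). Chen et al. (2025) and Hayase and Karakida (2026) identify critical scalings for an attention layer or row. In the simplex model of Chen et al., the transition occurs when the scaled logit gap reaches $\log t$. For a deep model that generates tokens, we find the threshold for `max` at a scaled spread of $(1-2^{-1/L})\log t$.

For long generation, Blumer et al. (2026) show that the empirical cache distribution has a prompt-independent limit once the sampling temperature is high enough. Xiang (2026) studies how Transformers forget their prompt, using bounded logits and a perturbation bound akin to our Lemma 2.1. We have compared against only part of that paper, and claim no priority for upper bounds in the bounded-logit case $a_1=\dots=a_L=1$. Our contribution is the criterion for general exponents, the optimal token exponent, and the matching constructions. Chain-of-thought lower bounds in other models appear in Amiri et al. (2025) and Tomlinson et al. (2026). Turing-completeness results such as that of Jiang et al. (2025) concern deterministic decoding.

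Two probabilistic ideas below are classical. The role of square-summable perturbations goes back to Kakutani (1948), and to Johansson and Öberg (2003) for chains with long memory. Amplifying a weak bias through a process's own history underlies nonlinear urns (Hill et al., 1980) and the counterexamples of Bramson and Kalikow (1993) and Berger et al. (2018). Blumer et al. realise a two-colour $\tanh$ urn as a Transformer.

**Primer on Transformers that Generate.** Let $\mathcal X$ be a finite vocabulary. Token $x_t$ at position $t$ has embedding $\mathbf h^{(0)}_t=E(x_t,t)\in\mathbb R^d$, where $E$ is bounded. Each of the finitely many heads of layer $l\in\{1,\dots,L\}$ computes

$$
e_{tj}=\beta_t\,Q(\mathbf h^{(l-1)}_t)^\top\mathbf R_{tj}\,K(\mathbf h^{(l-1)}_j),\qquad
\alpha_{tj}=\mathtt{softmax}_1(\mathbf e_t)_j,\qquad
\mathbf o_t=\sum_j\alpha_{tj}V(\mathbf h^{(l-1)}_j).
$$

Here $j$ ranges over $1\le j\le t$ for a *global* head. For a *local* head it ranges over $\max(1,t-w)\le j\le t$, where $w\ge0$ is fixed. The matrices $\mathbf R_{tj}$ are input-independent and have operator norm at most $1$. Each head has its own input-independent inverse temperature $\beta_t$, with

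$$
0\le\beta_t=O(\lambda_t),\qquad \lambda_t=(1+\log t)^r\quad\text{for some fixed } r\ge0 .
$$

The state $\mathbf h_t^{(l)}$ is a function $F_l$ of $\mathbf h^{(l-1)}_t$ and the head outputs at $t$. A readout maps $\mathbf h^{(L)}_t$ to logits $\mathbf z_t\in\mathbb R^{\mathcal Y}$, where $\mathcal Y\subseteq\mathcal X$. The maps $Q,K,V,F_l$ and the readout are locally Lipschitz. This covers the usual MLPs, residual connections, and layer normalisation with a positive stabilising constant. Arithmetic is exact.

The next token is drawn from $\mathtt{softmax}_\tau(\mathbf z_t)$ and appended, where the *sampling temperature* $\tau>0$ is fixed. For $N\in\mathbb N\cup\{\infty\}$, let $P^N_x$ be the law of the first $N$ tokens generated from the prompt $x$.

We say that the Transformer has **profile** $\mathbf a=(a_1,\dots,a_L)\in[0,1]^L$ if, for some $B\ge1$, every global head in layer $l$ satisfies

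$$
\alpha_{tj}\le B\,t^{-a_l}\qquad\text{on all inputs and for all } j\le t.
$$

Logits with spread $\delta$ give coefficients at most $\exp(\delta)/t$. So bounded inverse temperatures give the profile $(1,\dots,1)$. A scaled spread of at most $\gamma_l\log t+O(1)$ gives $a_l=\max(0,1-\gamma_l)$. Throughout, we write

$$
\kappa_m=a_ma_{m+1}\cdots a_L .
$$

Our task is the simplest instance of `max`. The prompt is $(\triangleright,x_2,\dots,x_n)$, where $\triangleright$ is a start token and $x_j\in\{0,1\}$. A Transformer **solves `max` within $N(n)$ tokens** if, for every large $n$, there is a measurable function of the first $N(n)$ generated tokens that equals $\max_{j\ge2}x_j$ with probability at least $2/3$ on each prompt. Taking $N=\infty$ covers every stopping rule.

## 2. Dispersion in Transformers and their Chains of Thought

In this section, $C$ and $c$ denote positive constants that depend only on the Transformer and its profile. They may change from line to line.

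**Lemma 2.1 (`softmax` responds only where it attends).** *Let $\alpha=\mathtt{softmax}_1(\mathbf e)$ and $\alpha'=\mathtt{softmax}_1(\mathbf e')$. Then*

$$
\|\alpha-\alpha'\|_1\le2\sum_j(\alpha_j+\alpha'_j)\,|e_j-e'_j| .
$$

The bound involves only the two distributions being compared, so a profile is enough to control it.

*Proof.* By symmetry, assume $\sum_j\exp e'_j\ge\sum_j\exp e_j$. Then $\alpha_j\ge\alpha'_j\exp(e_j-e'_j)\ge\alpha'_j(1-|e_j-e'_j|)$. Hence $\|\alpha-\alpha'\|_1=2\sum_j(\alpha'_j-\alpha_j)_+\le2\sum_j\alpha'_j|e_j-e'_j|$. ∎

We now follow a change of tokens through the layers.

**Lemma 2.2 (Dispersion exponents multiply).** *Consider a Transformer with profile $\mathbf a$, and two token sequences that differ on a set $S$ of $k\ge1$ positions. Put $p=\max(k,\min S)$ and $\Lambda_t=1+\max(0,\log(t/p))$. For every $t>\max S+Lw$, their output logits satisfy*

$$
\|\mathbf z_t-\mathbf z'_t\|_\infty\le C\,k\,\lambda_t^{L}\Lambda_t^{L-1}\sum_{m=1}^L\min\big(p^{-a_m},\,t^{-\kappa_m}\big).
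$$

The product appears because a head with exponent $b$ may concentrate on the first $t^b$ positions, where the previous layer has dispersed less.

*Proof.* Continuous maps on Euclidean space and convex combinations both preserve boundedness. As in Veličković et al., all states therefore lie in a fixed ball. Our position-wise maps are bounded and Lipschitz there.

Let $D_l(t)=\|\mathbf h_t^{(l)}-\mathbf h_t'^{(l)}\|$. In any head of layer $l$, we have $|e_{tj}-e'_{tj}|\le C\lambda_t(D_{l-1}(t)+D_{l-1}(j))$. Put $\bar\alpha=(\alpha+\alpha')/2$. Lemma 2.1 gives

$$
\|\mathbf o_t-\mathbf o'_t\|
\le C\sum_j\alpha_{tj}D_{l-1}(j)+C\|\alpha_t-\alpha'_t\|_1
\le C\lambda_t\Big(D_{l-1}(t)+\sum_j\bar\alpha_{tj}D_{l-1}(j)\Big). \tag{1}
$$

For a nonnegative function $f$ on positions, define

$$
\mathcal Wf(t)=\max_{\max(1,t-w)\le j\le t}f(j),\qquad
\mathcal M_bf(t)=\max_\alpha\sum_{j\le t}\alpha_jf(j),
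$$

where $\alpha$ ranges over probability vectors with entries at most $Bt^{-b}$. By (1),

$$
D_l\le C\lambda\,(\mathcal WD_{l-1}+\mathcal M_{a_l}D_{l-1}),\qquad D_0\le C\,\mathbf 1_S. \tag{2}
$$

Both operators are monotone and subadditive. A nonnegative nondecreasing factor, such as $\lambda$ or $\Lambda$, can be pulled out of either as an upper bound.

Let $S_l=S+\{0,\dots,lw\}$. For $0\le\kappa\le a\le1$, let $\varphi_{a,\kappa}(t)=\min(p^{-a},t^{-\kappa})$. We need three estimates, for $b\in[0,1]$.

*(A) $\mathcal W\mathbf 1_{S_{l-1}}\le\mathbf 1_{S_l}$ and $\mathcal W\varphi_{a,\kappa}\le(w+1)\varphi_{a,\kappa}$.* The first is immediate. The second holds because every $j$ in the window satisfies $j\ge t/(w+1)$.

*(B) $\mathcal M_b\mathbf 1_{S_l}\le Ck\,\varphi_{b,b}$.* For $t\ge p$, the left side is at most $(Lw+1)k\cdot Bt^{-b}$, and $\varphi_{b,b}(t)=t^{-b}$. For $t<\min S$, it is zero. If $\min S\le t<p$, then $p=k$, so $k\varphi_{b,b}(t)=k^{1-b}\ge1$.

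*(C) $\mathcal M_b\varphi_{a,\kappa}\le C\Lambda\,\varphi_{a,\kappa b}$.* Every average of $\varphi_{a,\kappa}$ is at most $p^{-a}$. It remains to bound the average by $C\Lambda_tJ^{-\kappa}$, where $J=t^b$. Positions $j>J$ contribute at most $J^{-\kappa}$. The others contribute at most $(B/J)\sum_{j\le J}\varphi_{a,\kappa}(j)$. If $\kappa<1$, this last sum is at most $J^{1-\kappa}/(1-\kappa)$. If $\kappa=1$, then $a=1$ and the sum is $\sum_{j\le J}1/\max(p,j)\le\Lambda_t$.

Substituting (A)–(C) into (2) gives, by induction on $l$,

$$
D_l\le C\lambda^l\Big(\mathbf 1_{S_l}+k\,\Lambda^{l-1}\sum_{m=1}^l\varphi_{a_m,\;a_m\cdots a_l}\Big).
$$

Take $l=L$, note that $t\notin S_L$, and apply the Lipschitz readout. ∎

A sampled token carries information of the order of the *square* of this influence. This is the source of the threshold $1/2$.

**Theorem 2.3 (When thinking overcomes dispersion).** *Fix $\mathbf a\in[0,1]^L$ and $\tau>0$.*

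**(i)** *Suppose $\kappa_1>1/2$, and take any Transformer with profile $\mathbf a$. Let $x,x'$ be prompts of length $n\ge2$ that differ in $k$ positions, none among the last $Lw+1$. Then*

$$
d_{\mathrm{TV}}(P^\infty_x,P^\infty_{x'})\le\frac{C\,k\,(\log n)^c}{\tau\,n^{\kappa_1-1/2}} .
$$

*In particular, the Transformer does not solve `max`, even within infinitely many tokens.*

*Now suppose $\kappa_1\le1/2$, and let $a_*=\min\{a_m:\kappa_m\le1/2\}$.*

**(ii)** *If a Transformer with profile $\mathbf a$ solves `max` within $N(n)$ tokens, then $N(n)\ge n^{2a_*}/(\log n)^c$ for all large $n$.*

**(iii)** *For all $\epsilon,\eta>0$, there is a Transformer with profile $\mathbf a$ and the following property. For all large $n$, every `max` prompt of length $n$, and every $i\ge n^{2a_*+\eta}$, the $i$-th generated token names the maximum with probability at least $1-\epsilon$. It uses only global heads with $\beta_t=\log t$ and ReLU feedforward networks, with no positional encoding.*

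Thus the profile determines both whether the task is feasible and the exponent of its cost. We prove (i) and (ii) here, and (iii) in Section 3.

*Proof of (i) and (ii).* The divergence $\mathrm{KL}(\mathtt{softmax}_1(\mathbf z)\,\|\,\mathtt{softmax}_1(\mathbf z'))$ is the remainder in the first-order Taylor expansion of log-sum-exp from $\mathbf z$ to $\mathbf z'$. The second derivative along that segment is a variance of the entries of $\mathbf z'-\mathbf z$. So the divergence is at most $\frac12\|\mathbf z-\mathbf z'\|_\infty^2$.

For $t\ge n$, let $\Delta_t$ be the largest value of $\|\mathbf z_t-\mathbf z'_t\|_\infty$ when $x$ and $x'$ are followed by the *same* $t-n$ tokens. The chain rule for relative entropy compares the two processes only on identical histories. Together with Pinsker's inequality, it yields

$$
d_{\mathrm{TV}}(P_x^N,P_{x'}^N)^2\le\tfrac12\,\mathrm{KL}(P_x^N\,\|\,P_{x'}^N)\le\frac1{4\tau^2}\sum_{t=n}^{n+N-1}\Delta_t^2 \tag{3}
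$$

for finite $N$. The bound on total variation extends to $N=\infty$. Indeed, under the measure $P_x^\infty+P_{x'}^\infty$, every event can be approximated by events depending on finitely many tokens.

For (i), note that $\kappa_m\ge\kappa_1$ for all $m$. Lemma 2.2 gives $\Delta_t\le Ck(\log t)^ct^{-\kappa_1}$. Since $2\kappa_1>1$, summing over the blocks $[2^jn,2^{j+1}n)$ gives

$$
\sum_{t\ge n}\Delta_t^2\le Ck^2(\log n)^{2c}\,n^{1-2\kappa_1}.
$$

The stated bound follows from (3). Now let $x$ be the `max` prompt with all bits zero, and let $x'$ have a single $1$ at position $\lceil n/2\rceil$. Solving `max` within $N$ tokens requires $d_{\mathrm{TV}}(P^N_x,P^N_{x'})\ge1/3$. This is impossible for large $n$.

For (ii), use the same pair, so that $k=1$ and $p=\lceil n/2\rceil$. We may assume $N\le n^2$, since otherwise the claim holds. In Lemma 2.2, bound the $m$-th minimum by $p^{-a_m}\le2n^{-a_*}$ when $\kappa_m\le1/2$, and by $t^{-\kappa_m}$ otherwise. Then (3) gives

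$$
\frac19\le\frac{C(\log n)^{c}}{\tau^2}\Big(Nn^{-2a_*}+\sum_{m:\,\kappa_m>1/2}n^{1-2\kappa_m}\Big).
$$

The last sum decays polynomially in $n$, so its contribution tends to zero. Rearranging and increasing $c$ proves (ii). ∎

**Values of the Threshold.** Suppose every layer is allowed a scaled logit spread of $\gamma\log t$, where $0\le\gamma\le1$. The construction in Section 3 respects this spread bound, so the theorem applies with $a_l=1-\gamma$. Answering within a bounded number of tokens requires $\gamma=1$, at any depth. With a chain of thought, `max` is solvable exactly when

$$
\gamma\ge1-2^{-1/L},
$$

and the optimal token exponent is then $2(1-\gamma)$. When the layers have unequal exponents, their order affects the cost but not feasibility:

| Profile | Product | Optimal token exponent |
|---|---|---|
| $(1,\dots,1)$ | $1$ | unsolvable |
| $(0.75,\,0.75)$ | $0.5625$ | unsolvable |
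| $(0.8,\,0.6)$ | $0.48$ | $1.6$ |
| $(0.6,\,0.8)$ | $0.48$ | $1.2$ |
| $(0.5)$ | $0.5$ | $1$ |

Appendix B gives the total variation rate up to constants at a fixed temperature. Appendix C treats BERT-style attention.

## 3. Sharp Answers from Dispersed Heads

Our model generates signs in two phases. It first writes $T$ signs with a bias of order $T^{-1/2}$ towards the correct answer. It then reinforces their majority. The following proposition, proved in Appendix A, shows that this suffices. Write

$$
\operatorname{sat}(x)=\min(1,\max(0,x)),\qquad \operatorname{clip}(x,g)=\min(g,\max(-g,x)).
$$

Both maps are ReLU networks.

**Proposition 3.1 (A square-root bias can be amplified).** *Fix $c_0>0$, an integer $C_0\ge2$, and $\epsilon,\eta\in(0,\frac12]$. There are constants $G,R,A>0$ such that the following holds for every sufficiently large integer $T$. Let $\sigma\in\{-1,+1\}$, and let $s_i\in\mathbb R$, $g_i\in[0,1]$ and $\mu_i\ge0$ be deterministic sequences such that:*

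1. *$\sigma s_i\ge0$ for all $i\ge0$, and $\sigma s_i\ge c_0T^{-1/2}$ for $T/2\le i\le T$;*
2. *$g_i=0$ for $i\le T$;*
3. *$g_i=1$ and $\mu_i\ge1/(2i)$ for $i\ge C_0T$.*

*Let $y_1,y_2,\dots$ be random signs, with sums $Z_i=y_1+\dots+y_i$, satisfying*

$$
\mathbb E[y_{i+1}\mid y_1,\dots,y_i]=\tanh\big(Gs_i+R\operatorname{clip}(A\mu_iZ_i,\,g_i)\big). \tag{4}
$$

*Then $\mathbb P(y_{i+1}=\sigma)\ge1-\epsilon$ for every $i\ge T^{1+\eta}$.*

It remains to produce the signal $s_i$ and the gate $g_i$ with weights that do not depend on $n$.

*Proof of Theorem 2.3(iii).* Assume $\epsilon,\eta\le1/2$. Take $\mathcal X=\{\triangleright,0,1,\oplus,\ominus\}$ and $\mathcal Y=\{\oplus,\ominus\}$, identifying the last two tokens with $+1$ and $-1$. Let $\sigma=+1$ if the prompt contains the token $1$, and $\sigma=-1$ otherwise. Output logits $(\tau\zeta,-\tau\zeta)$ give a sign with mean $\tanh\zeta$. So a ReLU readout realises (4) once position $t=n+i$ holds $s_i$, $g_i$ and $\mu_iZ_i$.

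Every head has a constant scalar query $1-b$, with $b\in[0,1]$, and scalar keys $f(j)$ that lie in $[0,1]$ on all inputs. With values $v(j)$, it computes

$$
\operatorname{Att}_b[f,v](t)=\frac{\sum_{j\le t}t^{(1-b)f(j)}\,v(j)}{\sum_{j\le t}t^{(1-b)f(j)}} .
$$

Its scaled spread is at most $(1-b)\log t$, and its coefficients are at most $t^{-b}$. It may therefore be placed in any layer $l$ with $a_l\le b$. Results are stored in separate coordinates of the residual stream. Unused layers have uniform attention and zero values.

Choose $m$ with $\kappa_m\le1/2$ and $a_m=a_*$, and write $a=a_*$. Let $\pi(j)$ indicate that token $j$ is in $\mathcal Y$. Such functions of a single token are supplied by the embedding.

**Step 1: reading the prompt.** In layer $m$, give key $1$ to the tokens $\triangleright$ and $1$, and key $0$ to the rest. Give value $-1$ to $\triangleright$, value $2$ to the token $1$, and value $0$ to the rest. If the prompt contains $\omega$ ones, then at $t\ge n$ the head $\operatorname{Att}_a$ returns

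$$
s(t)=\frac{(2\omega-1)\,t^{1-a}}{(\omega+1)\,t^{1-a}+t-\omega-1}.
$$

We have $\sigma(2\omega-1)\ge(\omega+1)/2$, and the denominator is at most $2(\omega+1)t$. Hence

$$
\sigma s(t)\ge\tfrac14t^{-a}\qquad(t\ge n). \tag{5}
$$

If $a=0$, taking $\zeta$ to be a large constant multiple of $s(t)$ finishes the proof.

**Step 2: the case $0<a\le1/2$.** Let $T=\lfloor n^{2a}\rfloor\le n$ and $s_i=s(n+i)$. By (5), condition 1 holds with $c_0=1/8$.

In the same layer, use $\operatorname{Att}_{2a}$ with keys $\pi$. At $t=n+i$, it gives each generated token the coefficient

$$
\mu_i=\frac1{i+\nu_i},\qquad \nu_i=n\,(n+i)^{2a-1}.
$$

With the signs as values (zero on the prompt), it returns $\mu_iZ_i$. With values $\pi$, it returns $i\mu_i$.

We have $\nu_i\le n^{2a}\le2T$ for all $i$, and $\nu_i\ge T/2$ for $i\le T$. So $i\mu_i\le2/3$ for $i\le T$, and $i\mu_i\ge3/4$ for $i\ge6T$. Setting $g_i=\operatorname{sat}(12\,i\mu_i-8)$ gives conditions 2 and 3 with $C_0=6$.

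**Step 3: the case $a>1/2$.** The signal (5) now decays too quickly, so we use the later layers to prolong it.

Since $a\,a_{m+1}\cdots a_L\le1/2<a$, we can raise $a_{m+1},\dots,a_L$ within $[0,1]$ until their product is exactly $1/(2a)$. Leave unused the layers whose raised exponent is $1$. Call the remaining exponents $b_2,\dots,b_q\in(0,1)$, in layer order. Define

$$
n_1=2n,\qquad n_u=\lfloor n_{u-1}^{1/b_u}\rfloor\quad(2\le u\le q).
$$

Then $n_q=\Theta(n^{2a})$, and $n_u\ge2n_{u-1}$ for large $n$.

For $u=1,\dots,q$, we construct a flag $f^{(u)}(t)\in[0,1]$ and a signal $s^{(u)}(t)$. Neither depends on which signs are generated. For constants $C_u\ge2$ and $c_u>0$ independent of $n$ and the prompt, they satisfy:

- **(F)** $f^{(u)}(t)=1$ for $t\le n_u$, and $f^{(u)}(t)=0$ for $t\ge C_un_u$.
- **(S)** $\sigma s^{(u)}(t)\ge0$ for all $t$, and $\sigma s^{(u)}(t)\ge c_un^{-a}$ for $n_u/2<t\le n_u$.

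For $u=1$, a uniform head in layer $m$ with values $1-\pi$ returns $\min(1,n/t)$. Put

$$
f^{(1)}(t)=\operatorname{sat}\big(4\min(1,n/t)-1\big),\qquad s^{(1)}(t)=\operatorname{clip}\big(s(t),2\pi(t)\big).
$$

Since $|s|\le2$, the signal $s^{(1)}$ is zero on the prompt and equals $s$ afterwards. So (F) and (S) hold with $C_1=2$ and $c_1=1/8$.

For the inductive step, abbreviate $b=b_u$, $f=f^{(u-1)}$, $n'=n_{u-1}$ and $C'=C_{u-1}$. In the layer corresponding to $b_u$, compute

$$
\psi=\operatorname{Att}_b[f,f],\qquad f^{(u)}=\operatorname{sat}\big(2(C'+1)\psi-1\big),\qquad s^{(u)}=\operatorname{Att}_b[f,s^{(u-1)}].
$$

At most $C'n'$ keys are nonzero, so the attention denominator lies between $t$ and $t+C'n't^{1-b}$. If $n'\le t\le n_u$, then $t\le n't^{1-b}$. For these $t$, every position $j\le n'$ therefore has coefficient

$$
\alpha_{tj}\ge\frac1{(C'+1)\,n'}. \tag{6}
$$

To check (F), note that $\psi(t)=1$ for $t\le n'$. By (6), $\psi(t)\ge1/(C'+1)$ for $n'\le t\le n_u$. So $f^{(u)}=1$ up to $n_u$. Also $\psi(t)\le C'n't^{-b}$ for all $t$, so $f^{(u)}(t)=0$ once $t^b\ge2C'(C'+1)n'$. Thus (F) holds with $C_u=2\,(2C'(C'+1))^{1/b}$.

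To check (S), note that averaging preserves the sign condition. If $n_u/2<t\le n_u$, then $t\ge n'$. Apply (6) to the positions in $(n'/2,n']$, of which there are at least $n'/2$. This gives (S) with $c_u=c_{u-1}/(2(C'+1))$.

Finally, put

$$
T=n_q-n,\qquad s_i=s^{(q)}(n+i),\qquad g_i=1-f^{(q)}(n+i),\qquad \mu_i=\frac1{n+i}.
$$

A uniform head in layer $m$ supplies $\mu_iZ_i$. We have $T=\Theta(n^{2a})$ and $T\ge n_q/2\ge n$. If $T/2\le i\le T$, then $n_q/2<n+i\le n_q$, so (S) gives condition 1 for a constant $c_0$. Property (F) and $T\ge n$ give conditions 2 and 3 with $C_0=\lceil2C_q\rceil$.

**Step 4: amplification.** In Steps 2 and 3, $T=\Theta(n^{2a_*})$ tends to infinity, while $c_0$ and $C_0$ are fixed. Apply Proposition 3.1 with $\eta/4$ in place of $\eta$. For large $n$, we have $T^{1+\eta/4}+1\le n^{2a_*+\eta}$, which completes the proof. ∎

## 4. Conclusions

A Transformer can give reliable sharp answers while all of its attention coefficients tend to zero. For `max`, this is possible exactly when the product of its dispersion exponents is at most $1/2$. Fixed-temperature `softmax` has product $1$, so it fails at every depth and for every length of sampled reasoning.

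These statements are asymptotic. The constants can grow exponentially with depth, and we make no claim about the length at which a particular trained model fails. Several mechanisms fall outside our assumptions:

- **Greedy, top-$k$ or nucleus decoding.** These are discontinuous in the logits, so (3) does not apply.
- **Non-Lipschitz feedforward maps.** One square root is enough to escape (Remark C.2).
- **Content-dependent sparse attention, or depth growing with the input.** These are not covered by Lemma 2.2.

It remains open whether the factor $n^\eta$ in Theorem 2.3(iii) can be replaced by a polylogarithm.

## A. Proof of Proposition 3.1

By symmetry, take $\sigma=+1$. Set

$$
\Gamma=\sqrt{8/\epsilon},\qquad G=8\Gamma C_0/c_0,\qquad \tanh R=1-\epsilon,\qquad D=\lceil1/\eta\rceil,\qquad A=8(D+1).
$$

Write $Z_i=U_i+M_i$, where $U_i=\sum_{j=0}^{i-1}\mathbb E[y_{j+1}\mid y_1,\dots,y_j]$. Then $M_i$ is a martingale with $\mathbb EM_i^2\le i$.

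**Controlling the noise.** For each $j\ge0$, the Kolmogorov–Doob maximal inequality gives

$$
\mathbb P\Big(\max_{i\le2^{j+1}T}|M_i|>\Gamma\,2^j\sqrt T\Big)\le\frac{2^{1-j}}{\Gamma^2}.
$$

Summing over $j$ shows that the event

$$
\mathcal E=\big\{\,|M_i|\le\Gamma i/\sqrt T\ \text{ for all } i\ge T\,\big\}
$$

has probability at least $1-4/\Gamma^2=1-\epsilon/2$. We work on $\mathcal E$ until the last paragraph. For $i\ge T$,

$$
U_i/i\ge2\Gamma/\sqrt T\quad\Longrightarrow\quad Z_i\ge U_i/2>0. \tag{7}
$$

**Building a lead.** For large $T$, conditions 1 and 2 give

$$
U_T\ge\lfloor T/2\rfloor\tanh(Gc_0/\sqrt T)\ge Gc_0\sqrt T/4=2\Gamma C_0\sqrt T .
$$

Put $i_0=C_0T$. If $T\le i\le i_0$ and $U_i\ge U_T$, then (7) gives $Z_i>0$. So (4) is nonnegative, and $U_{i+1}\ge U_i$. By induction, $U_{i_0}/i_0\ge2\Gamma/\sqrt T$.

**Growing the lead.** Let $d_i=\min(U_i/i,\,4/A)$, and take $T$ large enough that $2\Gamma/\sqrt T\le4/A$. Suppose $i\ge i_0$ and $d_i\ge2\Gamma/\sqrt T$, as holds at $i=i_0$. By (7) and condition 3,

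$$
A\mu_iZ_i\ge Ad_i/4,\qquad\text{where } 0\le Ad_i/4\le1. \tag{8}
$$

Since $\tanh$ is concave on $[0,\infty)$ and $\tanh R\ge1/2$, equation (4) gives

$$
U_{i+1}-U_i\ge\tanh(RAd_i/4)\ge Ad_i/8=(D+1)\,d_i .
$$

Using $U_i\ge i\,d_i$, we obtain

$$
d_{i+1}\ge\min\Big(\frac4A,\ \frac{i+1+D}{i+1}\,d_i\Big).
$$

In particular $d_{i+1}\ge d_i$, so the argument iterates. For $i\ge i_0\ge D$,

$$
\prod_{j=i_0}^{i-1}\frac{j+1+D}{j+1}=\prod_{j=1}^D\frac{i+j}{i_0+j}\ge\Big(\frac i{2i_0}\Big)^D .
$$

Now let $i\ge T^{1+\eta}$, which exceeds $i_0$ for large $T$. Since $\eta D\ge1$, the product is at least $T/(2C_0)^D$. Hence $d_i\ge\min\big(4/A,\ 2\Gamma\sqrt T/(2C_0)^D\big)$, which equals $4/A$ for large $T$. By (8), $A\mu_iZ_i\ge1$.

**Reading the answer.** The event $\{A\mu_iZ_i\ge1\}$ contains $\mathcal E$ and is determined by $y_1,\dots,y_i$. On it, the conditional probability that $y_{i+1}=+1$ is at least $(1+\tanh R)/2=1-\epsilon/2$. Therefore $\mathbb P(y_{i+1}=+1)\ge(1-\epsilon/2)^2\ge1-\epsilon$. ∎

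## B. The Exact Rate at a Fixed Temperature

In the setting of Veličković et al., the bound can be matched up to constants, including its logarithms. Constants in this appendix may depend on $\tau$.

**Proposition B.1 (Thinking gains a square root).** *Let prompts $x,x'$ of length $n$ differ on a set $S$ of $k\ge1$ positions, none among the last $Lw+1$. Put $p=\max(k,\min S)$. For $1\le N\le\infty$, put*

$$
\Phi=\min\Big\{1,\ \frac kn\Big(1+\log\frac np\Big)^{L-1}\sqrt{\min(N,n)}\Big\}.
$$

*Every $L$-layer Transformer with bounded inverse temperatures satisfies $d_{\mathrm{TV}}(P^N_x,P^N_{x'})\le C\Phi$. Conversely, there is an $L$-layer Transformer with uniform global attention such that $d_{\mathrm{TV}}(P^N_x,P^N_{x'})\ge c\,\Phi$ whenever $x$ is all zeros and $x'$ has ones exactly on an interval $S\subseteq\{1,\dots,n-1\}$.*

For $N=1$, this gives the optimal modulus in the continuity theorem of Pasten et al., within our locally Lipschitz class. For changes in the middle of the prompt, an unlimited chain of thought lowers the detectable number of changes from order $n$ to order $\sqrt n$, and no further.

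*Proof.* Lemma 2.2 applies with $\lambda_t=1$ and profile $(1,\dots,1)$, giving $\Delta_t\le Ck\Lambda_t^{L-1}/t$. For $t\ge n$, we have $\Lambda_t\le\Lambda_n(1+\log(t/n))$. Moreover,

$$
\sum_{t=n}^{n+N-1}\frac{(1+\log(t/n))^{2L-2}}{t^2}\le\frac{C\min(N,n)}{n^2}.
$$

The upper bound follows from (3).

For the converse, let $\mathcal Cf(t)=t^{-1}\sum_{j\le t}f(j)$. Embed the token $1$ as the scalar $1$, and all other tokens as $0$. Use $L$ uniform attention layers with residual connections, so that the final state on $x'$ is $h=(I+\mathcal C)^L\mathbf 1_S$. Generate signs in $\{\oplus,\ominus\}$ with mean $\tanh h(t)$. They are independent under both prompts, and fair under $x$.

Let $p'=\max S\le2p$. We claim that for $t\ge p'$ and $l\ge1$,

$$
\mathcal C^l\mathbf 1_S(t)\ge\frac kt\cdot\frac{\log^{l-1}((t+1)/p')}{(l-1)!}.
$$

This is an equality for $l=1$. The inductive step follows by summing the inequality

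$$
\frac{\log^{l-1}((j+1)/p')}{j}\ge\int_j^{j+1}\frac{\log^{l-1}(y/p')}{y}\,dy
$$

over $p'\le j\le t$.

We have $h\ge\max(\mathcal C\mathbf 1_S,\mathcal C^L\mathbf 1_S)$ and $\Lambda_n\le1+\log2+\log(n/p')$. Hence $h(t)\ge ck\Lambda_n^{L-1}/n$ for $n\le t\le2n$.

Let $2j+1$ be the largest odd integer not exceeding $\min(N,n)$. Consider the probability that the first $2j+1$ signs have a positive majority. It equals $1/2$ under $x$, and it is increasing in each sign's mean. When all means equal $\xi$, its derivative in $\xi$ is

$$
\frac{2j+1}2\binom{2j}j4^{-j}(1-\xi^2)^j\ge c\sqrt{2j+1}\qquad\text{for } 0\le\xi\le(2j+1)^{-1/2}.
$$

Integrate this bound, using $\tanh y\ge\frac12\min(y,1)$ for $y\ge0$. Under $x'$, the majority is then positive with probability at least $1/2+c\,\Phi$. ∎

## C. Which Assumptions Shape the Threshold?

The product of exponents is a consequence of causal masking. Consider instead a BERT-style model that re-encodes the whole sequence at each generation step. At length $t$, every position attends to all $t$ positions with inverse temperature $\beta_t$, and the next token is read from position $t$. Its profile is defined by the bound $Bt^{-a_l}$ on all coefficients of layer $l$ at that length.

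**Proposition C.1 (Without masking, depth does not move the threshold).** *For BERT-style models, the conclusions of Theorem 2.3 hold with $w=0$, and with both $\kappa_1$ and $a_*$ replaced by $a=\min_la_l$.*

*Proof.* Fix the length $t$. Estimate (1) holds at every query position, with the factor $\lambda_t$. Every attention row gives $S$ a mass of at most $Bkt^{-a}$. By induction, $D_l(j)\le C\lambda_t^l(\mathbf 1_S(j)+kt^{-a})$ for all $j\le t$. Thus $\Delta_t\le Ck\lambda_t^Lt^{-a}$, and (i) and (ii) follow from (3) as before.

For (iii) we have $a\le1/2$. Steps 1, 2 and 4 of Section 3 use a single layer, which we take to be one attaining the minimum. They use only its last attention row, which masking does not affect. ∎

**Remark C.2 (Continuity alone does not suffice).** Take a uniform head with the values of Step 1. For $t\ge n$ it returns $(2\omega-1)/t$. Applying the continuous map $y\mapsto\operatorname{sign}(y)\sqrt{|y|}$ gives a signal satisfying (5) with $a=1/2$. For this $a$, the other head in Step 2 is $\operatorname{Att}_1$, which is also uniform. Steps 2 and 4 then give a one-layer, fixed-temperature model that solves `max` within $\lceil n^{1+\eta}\rceil$ tokens. So local Lipschitz continuity cannot be weakened to continuity in Theorem 2.3(i).
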